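\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Strict Second-Order Karush--Kuhn--Tucker Conditions for Vector Problems with C$^1$, Second-Order Directionally Differentiable Data and the Dimension of Their False Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order Karush--Kuhn--Tucker necessary conditions for vector problems with continuously differentiable data were proved in [V.I. Ivanov, J. Optim. Theory Appl., v. 166, 2015, pp. 777--790]. With a strict second-order inequality they are sufficient when the gradients are locally Lipschitz, but not for general C$^1$ data. We call a point a false minimizer if it satisfies the strict conditions and is not a weak local Pareto minimizer.

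We find how large the set of false minimizers can be for problems with $s\geqq 3$ variables, $n\geqq 2$ objectives and finitely many inequality constraints, whose data are C$^1$ and have finite second-order directional derivatives in all directions. Its largest Hausdorff dimension is $s-3/2$ if $n\leqq s$, and $s-1$ if $n>s$. The upper bounds need no constraint qualification. Both are attained by unconstrained problems, at points which no necessary condition based on the values, gradients and second-order directional derivatives at the point can reject.
\end{abstract}

\section{Introduction}

A second-order necessary condition is most useful when a strict inequality turns it into a sufficient one. For twice differentiable data the Karush--Kuhn--Tucker (in short, KKT) conditions have this property. In this paper, we measure how much of it is lost for continuously differentiable data.

Ben-Tal and Zowe \cite{bz85} obtained sufficient conditions in terms of second-order directional derivatives under a Lipschitz assumption on the gradient. Such conditions were extended to C$^{1,1}$ vector problems by Ginchev, Guerraggio and Rocca \cite{ggr06}, and to $\ell$-stable functions by Bedna\v r\'\i k and Pastor \cite{bp08}. Ginchev and Ivanov \cite{gi08} proved that the necessary conditions for scalar constrained problems hold with C$^1$ data. They also showed that the sufficient conditions fail in this class, where one obtains only a so-called parabolic local minimum; see also \cite{iv09}. Their counterexample is the closest predecessor of our results.

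Ivanov \cite{iv15} considered the vector problem

\bigskip\noindent
Minimize $\quad f(x)\quad$ subject to $\quad g(x)\leqq 0$,\hfill (VP)
\bigskip

\noindent
where $X\subset\R^s$ is open and $f:X\to\R^n$, $g:X\to\R^m$ are C$^1$. He proved that, under the Abadie constraint qualification (in short, CQ) and a second-order CQ of Zangwill type, every nonzero critical direction $d$ at a weak local minimizer $x$ has multipliers $\lambda\geqq 0$, $\lambda\ne 0$ and $\mu\geqq 0$ with
\begin{equation}\label{kkt}
\mu_ig_i(x)=0,\; i=1,\dots,m,\qquad \nabla L(x)=0,\qquad L''(x,d)\geqq 0 .
\end{equation}
Here $L=\sum_j\lambda_jf_j+\sum_i\mu_ig_i$. Xiao, Tuyen, Yao and Wen \cite{xtyw} later obtained the primal form of these conditions for locally Lipschitz data under weaker qualifications.

We ask how far Ivanov's theorem is from having a converse. We consider the points which satisfy (\ref{kkt}) with $L''(x,d)>0$ for all nonzero critical $d$ and still are not weak local minimizers. Suppose that $s\geqq 3$, $n\geqq 2$, and that the data are C$^1$ and second-order directionally differentiable. We prove that the largest Hausdorff dimension of the set of such points is
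\[
s-\tfrac32\quad\text{if } n\leqq s,\qquad\qquad s-1\quad\text{if } n>s .
\]
For example, with two objectives in $\R^3$ the strict test can fail on a set of dimension $3/2$, and on no set of larger dimension. The half-integer comes from the mean-value argument on which \cite{iv15} rests: a displacement of order $t^2$ changes the first-order Taylor remainder of a C$^1$ function only by $o(t^2)$.

Two ingredients of the upper bounds have precedents in real analysis. Slobodnik proved that a function which is continuous on all lines is continuous outside countably many Lipschitz hypersurfaces (see Zaj\'\i\v cek \cite{zaj}). Our use of Baire's theorem to produce cones is in the spirit of that subject. Splitting a set into countably many pieces and comparing the expansions at two points of one piece is also a standard device; it is applied to critical points by Azagra, Ferrera and G\'omez-Gil \cite{afg}. In our setting the second-order expansions exist only along rays.

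\bigskip
We close this section with some notation and definitions, which agree with \cite{iv15}. The inequalities $<$ and $\leqq$ between vectors are componentwise. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $\dim$ for the Hausdorff dimension. For a feasible $x$, let $I(x)=\{i\mid g_i(x)=0\}$.

\begin{definition}
A feasible point $x$ is a weak local minimizer iff some neighbourhood of $x$ contains no feasible $y$ with $f(y)<f(x)$. A direction $d$ is critical at $x$ iff $\nabla f(x)d\leqq 0$ and $\nabla g_i(x)d\leqq 0$ for $i\in I(x)$.
\end{definition}

\begin{definition}
A differentiable function $h$ is second-order directionally differentiable on $X$ iff the limit
\[
h''(x,d)=\lim_{t\to+0}2t^{-2}[h(x+td)-h(x)-t\nabla h(x)d]
\]
exists and is finite for all $x\in X$, $d\in\R^s$.
\end{definition}

By the mean-value theorem, every C$^1$ function $h$ satisfies
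\begin{equation}\label{mv}
h(u)-h(u')=\nabla h(x)(u-u')+o(|u-u'|)\qquad\text{as } u,u'\to x .
\end{equation}
We use two standard facts about dimension \cite{fal}. The dimension of a countable union is the supremum of the dimensions. If a compact set $Y$ carries a probability measure $\nu$ with $\nu(U)\leqq C(\operatorname{diam}U)^D$ for all small Borel sets $U$, then $\dim Y\geqq D$ (the mass distribution principle).

\section{Strict second-order KKT points which are not minimizers}

We study (VP) under the following assumption:
\[
f\text{ and }g\text{ are C$^1$ and second-order directionally differentiable on }X. \tag{D}
\]

\begin{definition}
A feasible point $x$ is a strict second-order KKT point iff for every nonzero critical direction $d$ there exist $\lambda\geqq 0$, $\lambda\ne0$ and $\mu\geqq0$ which satisfy {\rm(\ref{kkt})} with $L''(x,d)>0$. Such a point is a false minimizer iff it is not a weak local minimizer.
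\end{definition}

Let $x$ be a false minimizer. There are feasible points $x_k\to x$ with $f(x_k)<f(x)$, and we may suppose that $(x_k-x)/|x_k-x|\to d$. The unit vector $d$ is critical, and the Lagrange function which corresponds to it satisfies
\begin{equation}\label{descent}
\nabla L(x)=0,\qquad L''(x,d)>0,\qquad L(x_k)<L(x).
\end{equation}
If the gradients were locally Lipschitz, then with $t_k=|x_k-x|$ we would have $L(x_k)=L(x+t_kd)+o(t_k^2)$, contrary to (\ref{descent}). This is the known reason why C$^{1,1}$ problems have no false minimizers.

The number of objectives enters the upper bounds only through the next proposition.

\begin{proposition}\label{plane}
Let {\rm(D)} hold, $s\geqq 3$, $n\leqq s$, and let $x$ be a false minimizer. Then there is a map $a=(a_1,\dots,a_{s-2})$, each of whose components is an objective or a coordinate function, such that $\nabla a(x)$ has rank $s-2$ and
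\begin{equation}\label{planar}
\nabla a(x)v=0,\;\; \nabla g_i(x)v=0\;\;(i\in I(x))\quad\text{imply that}\quad v\text{ or }-v\text{ is critical}.
\end{equation}
\end{proposition}

\begin{proof}
Take $x_k$, $d$ and $L$ as in (\ref{descent}), with multipliers $\lambda,\mu$. Put $V=\{v\mid\nabla g_i(x)v=0,\ i\in I(x)\}$. Let $\ell_j$ be the restriction of $\nabla f_j(x)$ to $V$, and let $r$ be the rank of $\ell_1,\dots,\ell_n$. Since $\sum\lambda_j\ell_j=0$, we have $r\leqq n-1\leqq s-1$. Consider three cases.

1) Let $r\leqq s-2$. Choose $r$ objectives whose forms $\ell_j$ are independent, and add $s-2-r$ coordinate functions so that all chosen gradients are independent. Every $v\in V$ with $\nabla a(x)v=0$ satisfies $\nabla f(x)v=0$, so it is critical.

2) Let $r=s-1$ and $\lambda_l=0$ for some $l$. Then $n=s$, and the $s-1$ forms $\ell_j$, $j\ne l$ are dependent, so their rank is $s-2$. Let $a$ consist of $s-2$ of these objectives with independent forms. If $v\in V$ and $\nabla a(x)v=0$, then $\nabla f_j(x)v=0$ for all $j\ne l$. Hence $v$ or $-v$ is critical.

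3) Let $r=s-1$ and $\lambda>0$. We show that this is impossible. It follows from $\nabla L(x)d=0$ that $\nabla f(x)d=0$. Choose a subspace $V'\subset V$ of dimension $s-1$ on which $\nabla f(x)$ is injective. Then $\R^s=\R d\oplus V'$. Since $\lambda>0$ and $\sum\lambda_j\ell_j=0$, there is $c>0$ with $\max_j\nabla f_j(x)u\geqq c|u|$ on $V'$. Write $x_k=x+\sigma_kd+u_k$ with $u_k\in V'$; then $\sigma_k\to+0$. By (\ref{mv}),
\[
0>f_j(x_k)-f_j(x)=O(\sigma_k^2)+\nabla f_j(x)u_k+o(|u_k|)\qquad\text{for all } j .
\]
Therefore $u_k=O(\sigma_k^2)$. Applying (\ref{mv}) again, we get $L(x_k)=L(x+\sigma_kd)+o(\sigma_k^2)$, which contradicts (\ref{descent}).
\end{proof}

With more than $s$ objectives, the false minimizers can fill a subset of full dimension in a hyperplane.

\begin{example}\label{many}
Let $n>s\geqq 3$, and write $x=(y,z)\in\R^{s-1}\times\R$. Let $Y$ consist of the points whose coordinates all have the form $\sum_{i\geqq1}b_i2^{-i}$, where $b_i\in\{0,1\}$, and $b_i=0$ whenever $j^3<i\leqq j^3+3j$ for some positive integer $j$. Only $O(i^{2/3})$ of the first $i$ digits are prescribed. Choosing the other digits independently and uniformly, we obtain from the mass distribution principle that the compact set $E=Y\times\{0\}$ has dimension $s-1$.

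Put $h_j=2^{-j^3-j}$. For $j\geqq2$ and $c\in Y\cap 2^{-j^3}\mathbb Z^{s-1}$, consider the closed ball with centre $p_{jc}=(c+h_je_1/j,\,h_j)$ and radius $h_j/j^2$. These balls are disjoint, and they accumulate only on $E$. Take a C$^\infty$ function $\beta\geqq0$ with support in the unit ball and $\beta(0)=1$. Define
\[
f_1(x)=z^2-\sum_{j,c}2h_j^2\,\beta\big(j^2h_j^{-1}(x-p_{jc})\big).
\]
The terms with index $j$ have gradients $O(j^2h_j)$. Hence $f_1$ is C$^1$, and it is C$^\infty$ outside $E$.

A ray from $(y,0)\in E$ with direction $d=(u,d_s)$ meets only finitely many balls. Indeed, suppose that it meets balls with infinitely many indices $j$. Then $d_s>0$, and for these balls $|y-c|=O(h_j)=o(2^{-j^3})$. So for large $j$ the point $c$ is the truncation of $y$ after $j^3$ digits, and $|y-c|=O(4^{-j}h_j)$. It follows that $u/d_s=e_1/j+O(j^{-2})$ for infinitely many $j$, which is impossible. Thus $f_1=z^2$ on an initial segment of each such ray, and
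\[
f_1(x)=0,\qquad\nabla f_1(x)=0,\qquad f_1''(x,d)=2d_s^2\qquad(x\in E).
\]

Choose linear functions $f_2,\dots,f_{s+1}$ which are negative at $e_s$ and are simultaneously nonpositive only on a simplicial cone contained in $\{z>0\}\cup\{0\}$. Let the remaining objectives equal $f_2$, and impose no constraints. Every nonzero critical direction at $x\in E$ has $d_s>0$, so $x$ is a strict second-order KKT point with $L=f_1$. On the other hand, suitable centres $p_{jc}$ tend to $x$ in the limiting direction $e_s$, and $f_1(p_{jc})=-h_j^2$. Hence $f(p_{jc})<f(x)$ for large $j$. Every point of $E$ is a false minimizer.
\end{example}

\section{Upper bounds for the dimension of the set of false minimizers}

\begin{theorem}[Upper bounds]\label{upper}
Let $s\geqq3$, and let {\rm(VP)} satisfy {\rm(D)}.

{\rm(a)} The set of false minimizers is covered by countably many Lipschitz hypersurfaces. In particular, its dimension is at most $s-1$.

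{\rm(b)} If $n\leqq s$, then its dimension is at most $s-3/2$.
\end{theorem}

The proof follows four lemmas. Both claims are stable under countable unions. So we fix an index set $I$ and a closed ball in $X$, and we consider a set $E$ of false minimizers in this ball with $I(x)=I$. Put $G=(f,(g_i)_{i\in I})$. After multiplication by a smooth cut-off function equal to $1$ near the ball, $G$ is C$^1$ on $\R^s$. For $x\in E$ let
\[
R_x(u)=G(x+u)-G(x)-\nabla G(x)u,\qquad q_x(u)=\lim_{t\to+0}t^{-2}R_x(tu).
\]
The map $q_x$ is Borel measurable and positively homogeneous of degree two. By a \emph{multiplier at $x$} we mean a row vector $w\geqq0$ with $w\nabla G(x)=0$. By the definition of a false minimizer,
\begin{equation}\label{strict}
\text{every critical } d\ne0\text{ has a multiplier } w\text{ with } wq_x(d)>0 .
\end{equation}
If $y_k\to x$, $u_k\to0$ and $t_k\to+0$, then (\ref{mv}) gives
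\begin{equation}\label{shift}
R_{y_k}\big(u_k+O(t_k^2)\big)=R_{y_k}(u_k)+o(t_k^2).
\end{equation}

There are only finitely many possible maps $a$ in Proposition \ref{plane}. For part (b) we therefore suppose that one map $a$ serves all $x\in E$, and we denote by $P_x$ the plane $\ker\nabla a(x)$. For part (a) we put $P_x=\{0\}$.

The first lemma introduces a metric in which nearby points of $E$ have similar expansions.

\begin{lemma}\label{metric}
There is a separable metric $\rho$ on $E$ such that $\rho(y_k,x)\to0$ implies the following.

{\rm(i)} $|y_k-x|\to0$, and for large $k$ every subfamily of the rows of $\nabla G$ has the same rank at $y_k$ as at $x$.

{\rm(ii)} If $t_k\to+0$, then $t_k^{-2}R_{y_k}(t_k\,\cdot)\to q_x$ locally in measure on $\R^s$.

{\rm(iii)} For every unit $d\in P_x$ and $\eps>0$ there are $\delta>0$ and unit vectors $d_k\in P_{y_k}$, $d_k\to d$, such that for large $k$
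\[
|t^{-2}R_{y_k}(\pm td_k)-q_x(\pm d)|\leqq\eps,\qquad 0<t\leqq\delta .
\]

{\rm(iv)} There are a nonempty open cone $K_x=-K_x$ and a number $C_x$, which depend only on $x$, such that for large $k$
\[
|R_{y_k}(u)|\leqq C_x|u|^2,\qquad u\in K_x,\quad |u|\leqq1/C_x .
\]
\end{lemma}

\begin{proof}
We attach to each $x\in E$ countably many labels, each in a separable metric space. We then let $\rho$ be induced by a metric of the product space. Countable sets of labels carry the discrete metric.

For (i), the labels are $x$ itself and the list of the ranks.

For (ii), recall that local convergence in measure is given by a separable metric $d_0$, and that it follows from pointwise convergence. The labels are $q_x$ and, for each positive integer $j$, a positive integer $l_j$ such that $d_0(t^{-2}R_x(t\,\cdot),q_x)\leqq1/j$ for $0<t\leqq1/l_j$.

For (iii), the labels are the compact sets $A_{jl}(x)$, $j,l=1,2,\dots$, of all triples $(d,b_+,b_-)$ such that $d\in P_x$, $|d|=1$ and
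\[
|t^{-2}R_x(\pm td)-b_\pm|\leqq1/j,\qquad 0<t\leqq1/l .
\]
We use the Hausdorff metric, with the empty set as an isolated point. Given $d$ and $\eps$, take $j>2/\eps$, and then $l$ with $(d,q_x(d),q_x(-d))\in A_{jl}(x)$. This triple is a limit of triples from $A_{jl}(y_k)$, which proves (iii).

For (iv), note that the closed sets $\{u\mid |R_x(tu)|\leqq lt^2\text{ for }|t|\leqq1/l\}$, $l=1,2,\dots$ cover $\R^s$. By Baire's theorem, one of them contains an open ball $U$ with rational centre and radius whose closure omits $0$. Put $K_x=\{tu\mid t\ne0,\ u\in U\}$. The inequality in (iv) holds for $R_x$ with some integer $C_x$. The labels are $U$ and $C_x$.
\end{proof}

We use separability as follows. If a number $\eta_x>0$ is given for every $x\in E$, then $E$ is a countable union of \emph{pieces} such that $\rho(x,y)<\eta_x$ for all $x,y$ in one piece. To see this, cut each set $\{x\mid\eta_x>1/j\}$ into countably many sets of $\rho$-diameter less than $1/j$.

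\begin{lemma}\label{two}
Let $\rho(y_k,x)\to0$, $t_k=|y_k-x|>0$ and $v_k=(y_k-x)/t_k\to v$. Then
\begin{equation}\label{jets}
R_x(y_k-x)=O(t_k^2),\qquad \nabla G(y_k)-\nabla G(x)=O(t_k).
\end{equation}
Suppose also that $v$ or $-v$ is critical at $x$, and that $w$ is a multiplier at $x$. If $z_k=y_k+o(t_k)$ or $z_k=x+o(t_k)$, then
\begin{equation}\label{compare}
wR_x(z_k-x)=wR_{y_k}(z_k-y_k)+o(t_k^2).
\end{equation}
\end{lemma}

\begin{proof}
Put $c_k=t_k^{-2}R_x(y_k-x)$ and $M_k=t_k^{-1}[\nabla G(y_k)-\nabla G(x)]$. For every $z$,
\begin{equation}\label{identity}
R_x(z-x)-R_{y_k}(z-y_k)=t_k^2c_k+t_kM_k(z-y_k).
\end{equation}
Taking $z=y_k+t_ku$, we obtain
\[
c_k+M_ku=t_k^{-2}R_x(t_k(u+v_k))-t_k^{-2}R_{y_k}(t_ku).
\]
By Lemma \ref{metric}(ii) and the continuity of translations, the right-hand side converges locally in measure to $q_x(u+v)-q_x(u)$. The affine maps form a finite-dimensional subspace, which is closed and has its usual topology. Hence $c_k\to c$ and $M_k\to M$ for some $c$ and $M$. This proves (\ref{jets}), and
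\[
q_x(u+v)=q_x(u)+c+Mu\qquad\text{for almost all } u .
\]
Applying this equality twice, we get $q_x(u+2v)=q_x(u)+2c+Mv+2Mu$ almost everywhere. Homogeneity gives $q_x(u+2v)=4q_x(u/2+v)=q_x(u)+4c+2Mu$ almost everywhere. Therefore $2c=Mv$.

Let $T=\{j\mid w_j>0\}$. The terms of the sum $\sum_jw_j\nabla G_j(x)v=0$ all have one sign, so $\nabla G_j(x)v=0$ for $j\in T$. The rows $\nabla G_j(y_k)$, $j\in T$ converge to the rows $\nabla G_j(x)$ and eventually have the same rank. Hence there are row vectors $w_k\to w$, supported in $T$, with $w_k\nabla G(y_k)=0$. It follows that $w_kM_kv=0$. Thus $wMv=0$ and $wc=0$. Finally, $(z_k-y_k)/t_k$ tends to $0$ or to $-v$, so (\ref{compare}) follows from (\ref{identity}).
\end{proof}

\begin{lemma}\label{separation}
In the setting of part {\rm(b)}, for every $x\in E$ there are a unit vector $v_x\in P_x$, a nonempty open cone $\Gamma_x=-\Gamma_x$ in $\R^{s-2}$ and a number $\eta_x>0$ such that all $y\in E$ with $0<\rho(x,y)<\eta_x$ satisfy
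\begin{gather}
|a(y)-a(x)|>|y-x|^2,\label{H}\\
\Big|\frac{y-x}{|y-x|}-v_x\Big|<\eta_x\quad\text{implies}\quad a(y)-a(x)\notin\Gamma_x .\label{W}
\end{gather}
\end{lemma}

\begin{proof}
Every component of $a$ is linear or is a component of $G$. So for each sequence as in Lemma \ref{two}, we have by (\ref{jets})
\begin{equation}\label{ajets}
a(y_k)-a(x)=\nabla a(x)(y_k-x)+O(t_k^2),\qquad\nabla a(y_k)=\nabla a(x)+O(t_k).
\end{equation}

Assume that (\ref{H}) fails for every choice of $\eta_x$. Then there is a sequence as in Lemma \ref{two} with $|a(y_k)-a(x)|\leqq t_k^2$. Let $\Pi$ be the orthogonal projection onto $P_x$. By (\ref{ajets}),
\[
y_k-x=\Pi(y_k-x)+O(t_k^2),\qquad d_k=\Pi d_k+O(t_k)\quad\text{for unit } d_k\in P_{y_k}.
\]
In particular $v\in P_x$. Moreover $\nabla g_i(x)v=0$ for $i\in I$, because $g_i(y_k)=g_i(x)=0$. By (\ref{planar}), $v$ or $-v$ is critical. Let $e\in P_x$ be a unit vector orthogonal to $v$.

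1) Let $v$ be critical, and take a multiplier $w$ with $wq_x(v)>0$. Apply Lemma \ref{metric}(iii) with $d=e$ and $\eps=1$. For large $k$ we can write $\Pi(y_k-x)=\sigma_kv-\tau_k\Pi d_k$, where $\sigma_k/t_k\to1$ and $\tau_k/t_k\to0$. Then
\[
z_k:=x+\sigma_kv=y_k+\tau_kd_k+O(t_k^2).
\]
By (\ref{shift}), $R_{y_k}(z_k-y_k)=O(\tau_k^2)+o(t_k^2)=o(t_k^2)$. Now (\ref{compare}) gives $wq_x(v)=0$, a contradiction.

2) Let $-v$ be critical, and take a multiplier $w$ with $wq_x(-v)>0$. Apply Lemma \ref{metric}(iii) with $d=-v$ and $\eps=wq_x(-v)/(2|w|)$. Write $\Pi(y_k-x)=-\sigma_k\Pi d_k+\tau_ke$, where again $\sigma_k/t_k\to1$ and $\tau_k/t_k\to0$. Then
\[
z_k:=y_k+\sigma_kd_k=x+\tau_ke+O(t_k^2),
\]
so $R_x(z_k-x)=o(t_k^2)$. But $wR_{y_k}(z_k-y_k)\geqq\sigma_k^2\,wq_x(-v)/2$ for large $k$. This contradicts (\ref{compare}), and (\ref{H}) is proved.

We turn to (\ref{W}). Suppose first that $\nabla g_i(x)v\ne0$ for some $i\in I$ and some unit $v\in P_x$. Points of $E$ cannot approach $x$ in the direction $v$. So with $v_x=v$ and small $\eta_x$, the premise of (\ref{W}) never holds.

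Otherwise, by (\ref{planar}), the critical directions contain an arc of the unit circle of $P_x$. There is a vector $v=v_x$ in this arc such that
\begin{equation}\label{osgood}
t^{-2}R_x(td)\to q_x(v)\qquad\text{as } t\to+0,\quad d\to v,\quad d\in P_x,\quad |d|=1.
\end{equation}
Indeed, for each $j$ the circle is covered by its closed subsets
\[
\{d\mid |t^{-2}R_x(td)-\tau^{-2}R_x(\tau d)|\leqq1/j\ \text{ for all } t,\tau\in(0,1/l]\},\qquad l=1,2,\dots
\]
By Baire's theorem, the union of their relative interiors is dense, and so is the intersection of these unions over $j$. Every $v$ in the intersection satisfies (\ref{osgood}).

The open cone $K_x$ is not contained in $P_x$. Hence $\nabla a(x)$ has a linear right inverse $J$ whose range meets $K_x$. Put $\Gamma_x=\{b\mid Jb\in K_x\}$. If (\ref{W}) fails for every $\eta_x$, then there is a sequence as in Lemma \ref{two}, with limiting direction $v$, such that $b_k=a(y_k)-a(x)\in\Gamma_x$. Since $v\in P_x$, we have $b_k=o(t_k)$. Put
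\[
z_k=y_k-J\nabla a(x)(y_k-x)=y_k-Jb_k+O(t_k^2).
\]
Then $z_k-x\in P_x$ and $(z_k-x)/t_k\to v$, so $t_k^{-2}R_x(z_k-x)\to q_x(v)$ by (\ref{osgood}). On the other hand, $R_{y_k}(z_k-y_k)=o(t_k^2)$ by Lemma \ref{metric}(iv) and (\ref{shift}). It follows from (\ref{compare}) that $wq_x(v)=0$ for every multiplier $w$. This contradicts (\ref{strict}).
\end{proof}

The last lemma turns (\ref{H}) and (\ref{W}) into a bound for the dimension. We write the points of $\R^p\times\R\times\R$ as $(a,\xi,\zeta)$. We denote by $a'$ the vector of the first $p-1$ coordinates of $a$ (with $a'=0$ if $p=1$), and by $\Delta$ the difference of a coordinate at two points.

\begin{lemma}\label{count}
Let $p\geqq1$, $0<\kappa<1$, and let $A\subset\R^{p+2}$ be bounded. Suppose that every two points of $A$ satisfy
\begin{gather}
\max(|\Delta\xi|,|\Delta\zeta|)\leqq|\Delta a|^{1/2},\label{H1}\\
\max(|\Delta a|,|\Delta\zeta|)\leqq\kappa|\Delta\xi|\quad\text{implies}\quad|\Delta a'|\geqq\kappa|\Delta a| .\label{W1}
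\end{gather}
Then $\dim A\leqq p+1/2$.
\end{lemma}

\begin{proof}
Put $M=32\kappa^{-3}$. Call $y\in A$ a \emph{$\delta$-partner} of $x\in A$ iff these two points satisfy
\[
|\Delta a|\leqq\delta,\qquad|\Delta\xi|\geqq M\delta,\qquad|\Delta\zeta|\leqq\kappa|\Delta\xi|/2 .
\]
For $0<\delta<1$, let $A_\delta$ be the set of points without a $\delta$-partner. Cut $A_\delta$ into $O(\delta^{-p})$ sets on which $|\Delta a|\leqq\delta$. By (\ref{H1}), each of them can be cut into $O(\delta^{-1/2})$ sets on which also $|\Delta\zeta|\leqq\delta$. On the latter sets $|\Delta\xi|<M\delta$, because they contain no partners. Thus $A_\delta$ is covered by $O(\delta^{-p-1/2})$ sets of diameter $O(\delta)$. For $D>p+1/2$ the series $\sum_j2^{j(p+1/2-D)}$ converges. Hence the points which belong to $A_{2^{-j}}$ for infinitely many $j$ form a set of dimension at most $p+1/2$.

It remains to estimate, for a fixed $l$, the set $A^l$ of points which have a $2^{-j}$-partner for every $j\geqq l$. Take two points $x,z\in A^l$ with
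\[
0<r:=\max(|\Delta a|,|\Delta\xi|,|\Delta\zeta|)\leqq2^{-l}.
\]
We claim that they satisfy
\begin{equation}\label{graph}
|\Delta a|\leqq2\kappa^{-2}(|\Delta a'|+|\Delta\zeta|).
\end{equation}
This is clear if $|\Delta\zeta|>\kappa r$. If both $|\Delta a|$ and $|\Delta\zeta|$ are at most $\kappa r$, then $r=|\Delta\xi|$, and (\ref{graph}) follows from (\ref{W1}).

Let $|\Delta a|>\kappa r$. Choose $\delta=2^{-j}$ with $\kappa^2r/8<\delta\leqq\kappa^2r/4$. Then $j\geqq l$, so $x$ has a $\delta$-partner $y$. Put $T=|\xi(y)-\xi(x)|$. We have $T\geqq M\delta\geqq4r/\kappa$, and therefore
\[
|a(y)-a(z)|\leqq2r\leqq\tfrac12\kappa T,\qquad
|\zeta(y)-\zeta(z)|\leqq\tfrac34\kappa T,\qquad
|\xi(y)-\xi(z)|\geqq\tfrac34T .
\]
So (\ref{W1}) applies to $y$ and $z$. Since $|a(y)-a(x)|\leqq\delta$, we get
\[
|a'(z)-a'(x)|\geqq\kappa(\kappa r-\delta)-\delta\geqq\kappa^2r/2,
\]
which proves (\ref{graph}).

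Now cut $A^l$ into finitely many sets of diameter at most $2^{-l}$. For any small $\delta$, cut these into $O(\delta^{-p})$ sets on which $(a',\zeta)\in\R^p$ varies by at most $\delta$. On each of them $a$ varies by $O(\delta)$ according to (\ref{graph}), and $\xi$ varies by $O(\delta^{1/2})$ according to (\ref{H1}). Hence $A^l$ is covered by $O(\delta^{-p-1/2})$ sets of diameter $O(\delta)$, and $\dim A^l\leqq p+1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(a) Every $x\in E$ has a unit critical direction $d$. We claim that for some $\eta_x\in(0,1)$, no $y\in E$ with $\rho(x,y)<\eta_x$ has $y-x$ in the nonempty open cone
\[
\{\sigma(d+u)\mid\sigma>0,\ u\in K_x,\ |u|<\eta_x\}.
\]
Otherwise, there are points $y_k=x+\sigma_k(d+u_k)$ of $E$ with $\rho(y_k,x)\to0$, $u_k\in K_x$ and $u_k\to0$. Put $z_k=x+\sigma_kd$. By Lemma \ref{metric}(iv), $R_{y_k}(z_k-y_k)=o(\sigma_k^2)$. Then (\ref{compare}) gives $wq_x(d)=0$ for all multipliers $w$, contrary to (\ref{strict}).

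The excluded cone contains an open circular cone from a fixed countable family. Split $E$ into countably many pieces on which this circular cone is the same and $\rho(x,y)<\eta_x$. The differences of points of one piece avoid the cone and its opposite. So the piece is the graph of a Lipschitz function on a subset of the hyperplane orthogonal to the axis. This function has a Lipschitz extension to the whole hyperplane.

(b) In Lemma \ref{separation} we may take $\eta_x$ rational, and $\Gamma_x$ from a countable family of circular double cones. Split $E$ into countably many pieces $E'$ on which $\eta_x=\eta$ and $\Gamma_x=\Gamma$ are constant, $\rho(x,y)<\eta$, and $|v_x-v_y|<\eta/2$. Rotate $\R^{s-2}$ so that the axis of $\Gamma$ is the last coordinate axis.

Fix $x_0\in E'$, and complete $v=v_{x_0}$ to an orthonormal basis $v,e$ of $P_{x_0}$. The C$^1$ map
\[
\Theta(x)=(a,\xi,\zeta)=(a(x),\langle v,x\rangle,\langle e,x\rangle)
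\]
has an invertible derivative at $x_0$, which sends $v$ to $(0,1,0)$. By (\ref{mv}), we can choose a small ball $U$ about $x_0$ on which $\Theta$ is bi-Lipschitz, and $\kappa\in(0,1)$ with the following property: if distinct $x,y\in U$ satisfy the premise of (\ref{W1}), then $(y-x)/|y-x|$ is within $\eta/2$ of $v$ or of $-v$. If these points are in $E'$, then (\ref{W}), applied at $x$ or at $y$, gives $\Delta a\notin\Gamma$. After decreasing $\kappa$, we obtain (\ref{W1}) for $A=\Theta(E'\cap U)$. Inequality (\ref{H1}) follows from (\ref{H}). Lemma \ref{count} with $p=s-2$ gives $\dim(E'\cap U)\leqq s-3/2$. Countably many such balls $U$ cover $E'$, which completes the proof.
\end{proof}

\section{A problem with two objectives whose false minimizers have dimension $s-3/2$}

We write $x=(y,z)\in\R^{s-1}\times\R$ and look for objectives of the form $y_{s-1}$ and $F(x)-y_{s-1}$. At a point where $\nabla F=0$, the critical directions are those with $d_{s-1}=0$. We place the false minimizers on a hypersurface $z=H(y)$. The critical tangent rays will stay much closer to this hypersurface than to the false minimizers, while all other rays will leave it quickly. This lets us raise $F$ along the former rays without affecting the latter.

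\begin{lemma}\label{surface}
Let $s\geqq3$ and $D<s-3/2$. There exist numbers $\eps,c_0>0$, a compact set $Y\subset\R^{s-1}$ with $\dim Y\geqq D$, and a C$^1$ function $H:\R^{s-1}\to\R$ with the following property. For $y\in Y$ and $u\ne0$, the remainder $r(t)=H(y+tu)-H(y)-t\nabla H(y)u$ satisfies, as $t\to+0$:

{\rm(i)} if $u_{s-1}\ne0$, then $|r(t)|/t^{1+\eps}\to\infty$;

{\rm(ii)} if $u_{s-1}=0$, then
\[
r(t)=(c_0+o(1))|u|^2t^2\ln(1/t)\qquad\text{and}\qquad r(t)=o\big(\dist(y+tu,Y)^{1+\eps}\big).
\]
\end{lemma}

\begin{proof}
Choose $\theta\in(1,2)$ and an integer $N\geqq2$ such that, with $B=8s^3N$,
\[
(s-1-1/\theta)\ln N/\ln B\geqq D .
\]
Then choose $\eps\in(0,1)$ with $\theta(1+\eps)^2<2$. The letter $c$ denotes positive constants which do not depend on $t$.

1) \emph{A set defined by digits.} Let $Z$ be the set of the numbers $\sum_{i\geqq1}b_iB^{-i}$ with digits $b_i\in8s^3\{0,1,\dots,N-1\}$. Two numbers of $Z$ with the same first $j$ digits differ by at most $B^{-j}$. If their first $j$ digits are not the same, they differ by at least $7s^3B^{-j}$.

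Let $Y_0$ consist of the points $y\in Z^{s-1}$ such that, for every $i$, the $i$-th digit of $y_{s-2}$ equals the $\lfloor\theta i\rfloor$-th digit of $y_{s-1}$. Let $y,y'\in Y_0$. If $y_{s-2}$ and $y'_{s-2}$ first differ at the place $i$, then $|y_{s-2}-y'_{s-2}|\leqq B^{1-i}$ and $|y_{s-1}-y'_{s-1}|\geqq B^{-\theta i}$. Thus
\begin{equation}\label{holder}
|y_{s-1}-y'_{s-1}|\geqq B^{-\theta}|y_{s-2}-y'_{s-2}|^\theta .
\end{equation}
A \emph{block of order $j$} is a nonempty subset of $Y_0$ obtained by prescribing the first $j$ digits of all coordinates. Choose the digits of the $s-2$ coordinates other than $y_{s-2}$ independently and uniformly. This defines a probability measure on $Y_0$. A block of order $j$ prescribes
\[
(s-2)j+\#\{i\leqq j\mid\lfloor\theta i\rfloor>j\}=(s-1-1/\theta)j+O(1)
\]
independent digits, so its measure is $O(N^{-(s-1-1/\theta)j})=O(B^{-Dj})$. A set of diameter at most $B^{-j}$ meets at most one such block. By the mass distribution principle, $\dim Y_0\geqq D$.

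2) \emph{A shear.} For $\gamma>0$ define
\[
\varphi_\gamma(b)=\int_0^b\min(1,\dist(\sigma,Z))^\gamma\,d\sigma .
\]
This function is C$^1$ and $1$-Lipschitz, and $\varphi'_\gamma=0$ on $Z$. Every interval of length $3B^{-j}$ contains an open interval of length $B^{-j}$ which misses $Z$. Therefore, for $b\in Z$ and small $|t|$,
\begin{equation}\label{tilt}
c|t|^{1+\gamma}\leqq|\varphi_\gamma(b+t)-\varphi_\gamma(b)|\leqq|t|^{1+\gamma}.
\end{equation}
Put $\gamma_i=\eps/(i+1)$ and
\[
T(y)=y+e_{s-2}\sum_{i=1}^{s-3}\varphi_{\gamma_i}(y_i),\qquad Y=T(Y_0);
\]
the sum is empty if $s=3$. Both $T$ and $T^{-1}$ are $s$-Lipschitz, so $\dim Y\geqq D$.

Let $y\in Y$, $u\ne0$ and $u_{s-1}=0$. The points $T^{-1}(y+tu)$ and $T^{-1}(y)$ have the same last coordinate. Their coordinates with index $s-2$ differ by
\[
\delta(t)=tu_{s-2}-\sum_{i=1}^{s-3}[\varphi_{\gamma_i}(y_i+tu_i)-\varphi_{\gamma_i}(y_i)].
\]
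By (\ref{tilt}), the nonzero terms here have distinct exact orders in $t$, all less than $1+\eps$, and at least one term is nonzero. Hence $t^{1+\eps}\leqq|\delta(t)|\leqq1$ for small $t>0$.

Take any $y'\in Y_0$. If $y'_{s-2}$ is within $|\delta(t)|/2$ of the corresponding coordinate of $T^{-1}(y)$, then $|y'-T^{-1}(y+tu)|\geqq|\delta(t)|/2$. If it is not, then (\ref{holder}) gives $|y'_{s-1}-y_{s-1}|\geqq c|\delta(t)|^\theta$. Consequently
\begin{equation}\label{far}
\dist(y+tu,Y)\geqq c\,t^{\theta(1+\eps)}\qquad\text{for small } t>0 .
\end{equation}

3) \emph{A function with logarithmic curvature on $Y$.} Put $r_j=s^2B^{-j}$. The images under $T$ of the blocks of order $j$ have diameters at most $r_j$ and mutual distances at least $7r_j$. Form a set $Y^{(j)}$ by choosing one point in each image. Take a C$^\infty$ function $\beta$ on $\R^{s-1}$ with $\beta(y)=|y|^2$ for $|y|\leqq2$ and $\beta(y)=0$ for $|y|\geqq3$. Define
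\[
Q_j(y)=\sum_{p\in Y^{(j)}}r_j^2\,\beta\big((y-p)/r_j\big),\qquad Q=\sum_{j\geqq1}Q_j .
\]
The terms of $Q_j$ have disjoint supports. So $Q_j=O(r_j^2)$ and $\nabla Q_j=O(r_j)$ uniformly, and $Q$ is C$^1$. For $y\in Y$, the remainder $Q_j(y+v)-Q_j(y)-\nabla Q_j(y)v$ equals $|v|^2$ if $r_j\geqq|v|$. If $r_j<|v|$, it is $O(r_j|v|)$, and the sum of these terms is $O(|v|^2)$. Hence, as $v\to0$,
\begin{equation}\label{curv}
Q(y+v)-Q(y)-\nabla Q(y)v=|v|^2\Big(\frac{\ln(1/|v|)}{\ln B}+O(1)\Big).
\end{equation}

Finally, let $H(y)=Q(y)+\varphi_{\eps/2}(y_{s-1})$ and $c_0=1/\ln B$. Note that $y_{s-1}\in Z$ for $y\in Y$. If $u_{s-1}\ne0$, then (\ref{tilt}) and (\ref{curv}) give $|r(t)|\geqq ct^{1+\eps/2}$, which proves (i). If $u_{s-1}=0$, then (ii) follows from (\ref{curv}), (\ref{far}) and $\theta(1+\eps)^2<2$.
\end{proof}

We need two classical facts about a nonempty closed set $E\subset\R^s$. First, there is a regularized distance $\varrho$, that is, a function which lies between two positive multiples of $\dist(\cdot,E)$ and is C$^\infty$ with bounded gradient outside $E$ \cite[Ch.~VI, Theorem 2]{stein}. Second, if $F_0$ is C$^1$ and $\eta$ is positive and continuous on $\R^s\setminus E$, then there is a C$^\infty$ function $F_1$ on this open set with $|F_1-F_0|+|\nabla F_1-\nabla F_0|<\eta$ (Whitney's approximation theorem \cite[Lemma 6]{whit}).

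\begin{theorem}[Lower bounds]\label{lower}
Let $s\geqq3$ and $n\geqq2$. There exist a closed set $E\subset\R^s$ and maps $f,\tilde f:\R^s\to\R^n$ such that:

{\rm(a)} $\dim E=s-3/2$ if $n\leqq s$, and $\dim E=s-1$ if $n>s$;

{\rm(b)} $f$ and $\tilde f$ are C$^1$ and second-order directionally differentiable on $\R^s$, and they are C$^\infty$ outside $E$;

{\rm(c)} every point of $E$ is a false minimizer of the unconstrained problem with objective $f$;

{\rm(d)} every point of $E$ is a global weak minimizer of $\tilde f$, and at every point of $E$ the maps $f$ and $\tilde f$ have the same values, gradients and second-order directional derivatives.
\end{theorem}

\begin{proof}
For $n>s$, take $E$ and $f$ from Example \ref{many}, and obtain $\tilde f$ by replacing $f_1$ with $z^2$.

Let $n\leqq s$. We first fix $D<s-3/2$ and obtain (b)--(d) on a compact set of dimension at least $D$. Take $\eps$, $c_0$, $Y$ and $H$ from Lemma \ref{surface}, and put
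\[
E=\{(y,H(y))\mid y\in Y\},\qquad h(y,z)=z-H(y).
\]
Then $\dim E\geqq D$. Let $\varrho$ be a regularized distance to $E$. Choose a C$^\infty$ function $\chi:\R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Choose a C$^1$ function $\omega\geqq0$ on $\R$ with $\omega(0)=0$ and $\omega(b)=|b|/\ln(1/|b|)$ for small $b\ne0$; note that $\omega'(0)=0$. Define $F_0=0$ on $E$ and
\[
F_0=h^2+\chi\big(h/\varrho^{1+\eps}\big)\,\omega(h)\qquad\text{outside } E .
\]
The gradient of the cut-off factor vanishes unless $\varrho^{1+\eps}\leqq|h|\leqq2\varrho^{1+\eps}$, and in that region it is $O(1/|h|)$ near $E$. Since $\omega(b)/|b|\to0$ and $\omega'(b)\to0$ as $b\to0$, the gradient of $F_0$ tends to $0$ at $E$. Also $h=O(\varrho)$ near $E$, so $F_0=o(\varrho)$. Thus $F_0$ is C$^1$ and $\nabla F_0=0$ on $E$.

Let $x=(y,H(y))\in E$ and $d=(u,d_s)\ne0$. Along the ray $x+td$ we have $\varrho=O(t)$. If $\nabla h(x)d=0$, then $u\ne0$ and $h(x+td)=-r(t)=o(t)$, where $r$ is the remainder from Lemma \ref{surface}. Consider three cases.

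1) Let $\nabla h(x)d\ne0$. Then $|h|/\varrho^{1+\eps}\to\infty$ along the ray, and the cut-off factor vanishes for small $t$. Hence $F_0''(x,d)=2(\nabla h(x)d)^2>0$.

2) Let $\nabla h(x)d=0$ and $u_{s-1}\ne0$. By Lemma \ref{surface}(i), the cut-off factor again vanishes for small $t$. Hence $F_0''(x,d)=0$.

3) Let $\nabla h(x)d=0$ and $u_{s-1}=0$. We have $\dist(x+td,E)\geqq\dist(y+tu,Y)$. By Lemma \ref{surface}(ii), the cut-off factor equals $1$ for small $t$, and $\omega(h(x+td))/t^2\to c_0|u|^2/2$. Hence $F_0''(x,d)=c_0|u|^2>0$.

So $F_0''(x,d)$ is finite for all $d$, and it is positive if $d\ne0$ and $d_{s-1}=0$.

Let $F_1$ be given by Whitney's theorem with $\eta=\varrho^3$. Put $F^\pm=F_1\pm\varrho^3$ outside $E$, and $F^\pm=0$ on $E$. Near $E$ the differences $F^\pm-F_0$ are $O(\varrho^3)$, and their gradients are $O(\varrho^2)$. So $F^\pm$ are C$^1$, they are C$^\infty$ outside $E$, and on $E$ they have the same gradients and second-order directional derivatives as $F_0$. Moreover,
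\[
F^-<F_0<F^+\qquad\text{outside } E .
\]
Define
\[
f_1=F^--y_{s-1},\qquad\tilde f_1=F^+-y_{s-1},\qquad f_j=\tilde f_j=y_{s-1}\quad(j\geqq2).
\]
Then (b) holds. So does (d), because $\tilde f_1+\tilde f_2=F^+$ is nonnegative and vanishes on $E$.

At $x\in E$ the critical directions of $f$ are those with $d_{s-1}=0$. The multipliers $\lambda_1=1$, $\lambda_j=1/(n-1)$ for $j\geqq2$ give $L=F^-$. Therefore $x$ is a strict second-order KKT point. Consider the points $x_t=(y+te_1,H(y+te_1))$, which tend to $x$ as $t\to+0$. Since $s\geqq3$, they have the same coordinate $y_{s-1}$ as $x$. By (\ref{far}), $x_t\notin E$ for small $t>0$. Hence $F^-(x_t)<F_0(x_t)=0$, that is, $f_1(x_t)<f_1(x)$. If we decrease the coordinate $y_{s-1}$ of $x_t$ by a sufficiently small amount, then all objectives become smaller than at $x$. This proves (c).

To reach the dimension $s-3/2$, carry out the construction for a sequence $D_l\to s-3/2$. Translate the resulting sets $E_l$ and functions $F_l^\pm$ so that the sets lie in disjoint open balls which form a locally finite family. Take C$^\infty$ functions $\chi_l\geqq0$, supported in these balls and equal to $1$ near $E_l$. Define $f$ and $\tilde f$ as above, with $F^\pm=\sum_l\chi_lF_l^\pm$. The set $E=\bigcup_lE_l$ is closed. Properties (b)--(d) persist, because nothing has changed near the sets $E_l$ and $F^+$ is still nonnegative. Finally $\dim E\geqq s-3/2$, and equality holds by Theorem \ref{upper}.
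\end{proof}

\begin{corollary}[The exact dimension]
Let $s\geqq3$ and $n\geqq2$. Among all problems {\rm(VP)} with $s$ variables and $n$ objectives which satisfy {\rm(D)}, the largest Hausdorff dimension of the set of false minimizers equals $s-3/2$ if $n\leqq s$, and $s-1$ if $n>s$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{upper} and \ref{lower}.
\end{proof}

\begin{remark}
The problems in Theorem \ref{lower} have no constraints, so the Abadie CQ and the second-order Zangwill CQ of \cite{iv15} hold at all points and in all directions. For $2\leqq n\leqq s$ the multipliers are positive, and they depend neither on the point nor on the direction. Thus these stronger requirements do not reduce the dimension $s-3/2$. By (d), a necessary condition for this class of problems cannot reject any point of $E$ if it uses only the values, gradients and second-order directional derivatives at that point.
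\end{remark}

\begin{remark}
The proof of Theorem \ref{upper} uses the second-order derivatives only at the false minimizers, but it uses them in all directions. This is more than the necessary conditions of \cite{iv15} require, and we do not claim the upper bounds when the derivatives exist only in critical directions. Theorem \ref{upper} includes the scalar case $n=1$, whereas we prove sharpness only for $n\geqq2$.
\end{remark}

\end{document}
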